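# The Price of Preserving Symmetry and Definiteness in $\mathcal L_2$-optimal Reduced-order Modeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare $\mathcal L_2$-optimal reduced-order models with and without structural constraints. The full-order models depend affinely on $d$ parameters in a box $[a,b]^d\subset(0,\infty)^d$, and have symmetric positive semidefinite coefficients and a scalar compliant output. We prove that for every such model, a Galerkin projection of order at most $K_d(\ell r)^d$, where $\ell=\lceil\log_2(b/a)\rceil$, is at least as accurate as the best affine model of order $r$, symmetric or not. The projection performs Hermite interpolation at points that depend only on the box. For $d\ge2$, the exponent $d$ cannot be lowered by any choice of reduced models with symmetric positive semidefinite coefficients and compliant output, even if only a fixed power of the optimal error is required. For dynamical systems with the same structure and $q\ge1$ parameters, the sharp exponent in the $\mathcal H_2\otimes\mathcal L_2$ norm is $q+1$, with an additional logarithm of the condition number in the upper bound.

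## 1 Introduction

A parametric reduced-order model (ROM) can be built by projection or by optimization. Galerkin projection, as used in reduced basis methods [QMN16] and moment matching [DSC+04, BBBG11], interpolates the full-order model (FOM) and inherits its symmetry and definiteness. In $\mathcal L_2$-optimal modeling [MG23a, HMMS22], the reduced matrices are free variables chosen to minimize the output error.

Mlinarić and Gugercin [MG23b] showed that optimal ROMs are also interpolatory in several settings, and [MBG24] extended this to parametric dynamical systems with diagonal reduced matrices. For stationary problems with one parameter, the optimal ROM interpolates a *modified* output *outside* the parameter interval, which [MG23b] contrasts with the sampling used by reduced basis methods. These necessary conditions do not say how much optimization gains. How large must a projection be to match the optimal ROM of order $r$? Can a structure-preserving optimization do better? We answer both questions for symmetric problems with any number of parameters.

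Let $\mathcal P=[a,b]^d$ with $0<a<b$, equipped with the Lebesgue measure, and set $\ell=\lceil\log_2(b/a)\rceil$. We consider real single-input/single-output models

$$
\mathcal A(p)x(p)=B,\qquad y(p)=Cx(p),\qquad \mathcal A(p)=A_0+\sum_{k=1}^d p_kA_k. \tag{1.1}
$$

The *order* is the size of the matrices $A_k$. We call (1.1) *symmetric definite* (SD) if

$$
A_k=A_k^T\succeq0\quad(0\le k\le d),\qquad A_0+\dots+A_d\succ0,\qquad C=B^T. \tag{1.2}
$$

Equivalently, $C=B^T$ and $\mathcal A(p)$ is symmetric positive definite for all positive parameters. Examples are discretized diffusion problems with piecewise constant conductivities and compliant output, and the Poisson example of [MG23b].

Following [MG23b], a *structured ROM* (StROM) is any model of the form (1.1) whose matrix is invertible on $\mathcal P$. It need not satisfy (1.2). Define

$$
\mathcal E_r(y)=\inf\|y-\hat y\|_{\mathcal L_2(\mathcal P)},
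$$

where $\hat y$ ranges over the outputs of all StROMs of order at most $r$. Let $\mathcal E_r^+(y)$ be the same infimum over SD StROMs. The price of preserving (1.2) is

$$
\Phi(r)=\inf\{R\ge1:\ \mathcal E_R^+(y)\le\mathcal E_r(y)\text{ for every SD FOM}\}.
$$

Since the order of the FOM is unrestricted, it is not evident that $\Phi(r)$ is finite. Our main result is that, for $d\ge2$,

$$
c_d\,r^d\ \le\ \Phi(r)\ \le\ K_d\,(\ell r)^d, \tag{1.3}
$$

with positive constants depending only on $d$. In detail, the contributions are the following.

1. For every $d\ge1$ and every SD FOM, a Galerkin Hermite interpolant of order at most $K_d(\ell r)^d$ has error at most $2^{-r}\mathcal E_r(y)$ (Theorem 3.2). Consequently, an output that admits a good small model forces the state to lie near a small subspace (Corollary 3.3).
2. For $d\ge2$, there are SD FOMs for which a StROM of order $O_d(n)$ is more accurate, by an arbitrarily large factor, than every SD StROM of order below $n^d$ (Theorem 4.1).
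3. For SD linear time-invariant (LTI) systems with $q\ge1$ parameters, both statements hold in the $\mathcal H_2\otimes\mathcal L_2$ norm with exponent $q+1$. The upper bound has an extra logarithm of the condition number (Theorem 5.1).

Reduced basis theory usually measures a subspace against the Kolmogorov width of the states, which can be bounded using Taylor expansions; see, e.g., [BC17]. Rim and Welper [RW23] point out that a reduced output is a rational function, and discuss rational approximation of the output as a different benchmark. Our upper bound connects these two benchmarks for each individual SD FOM. In one variable, the Lanczos method is nearly instance optimal for Stieltjes functions [Sch25], but there the competitor lies in the same Krylov space. The loss of accuracy observed in structure-preserving reduction motivates the optimization methods of [SV20, SS22]. Our lower bound applies to every method that enforces (1.2).

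The closest results we know concern *exact* realization. Cole and Wermer [CW99] and Knese [Kne11] showed that the vector functions in an Agler decomposition of a rational inner function become polynomials of bounded degree once the denominator is cleared. See [BK14] for the connection with pencils such as (1.2). Our upper bound starts from a quantitative version of this idea. Rational inner functions of two variables have unitary realizations of size linear in the degree [Kum89], whereas the size in our approximation problem is already quadratic for $d=2$. Our small nonsymmetric models use series connections, as do the determinantal representations in [BDD+17].

Section 2 collects the tools. Sections 3 and 4 prove the two halves of (1.3), Section 5 treats LTI systems, and Section 6 concludes.

## 2 Mathematical Preliminaries

Norms of vectors and matrices are Euclidean and spectral. Degree means total degree, and $D(p,\rho)\subset\mathbb C^d$ is the closed polydisc with center $p$ and radius $\rho$. Cubes are real and closed. The letter $K$ denotes a constant that may change from line to line.

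### 2.1 Symmetric Pencils

A *symmetric pencil* is an affine matrix function $\mathcal A$ with real symmetric coefficients. Given a real vector $B$, its state is $x=\mathcal A^{-1}B$ and its output is $y=B^Tx$.

Let $\mathcal V$ be a real subspace with basis matrix $V$. The Galerkin ROM has pencil $V^T\mathcal AV$ and input $V^TB$. We write
$$
x_{\mathcal V}=V(V^T\mathcal AV)^{-1}V^TB,\qquad y_{\mathcal V}=B^Tx_{\mathcal V}.
$$
Galerkin projection preserves (1.2).

Suppose that $\mathcal A$ is positive definite on a cube with center $p^0$ and half-width $\delta_0$. After a congruence, which changes neither outputs nor semidefiniteness, we may assume $\mathcal A(p^0)=I$. Since $\mathcal A(p)+\mathcal A(2p^0-p)=2I$, we then have

$$
0\prec\mathcal A(p)\prec2I\ \text{ on the cube},\qquad \|A_k\|\le1/\delta_0\quad(1\le k\le d). \tag{2.1}
$$

Both halves of (1.3) rest on the following identity.

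**Lemma 2.1.** *Let $\mathcal A$ be a symmetric pencil with $\mathcal A(0)$ invertible. Let $Q$ be a real polynomial of degree at most $k$, where $k\ge1$, and let $g$ consist of the terms of degree less than $k$ in the Taylor series of $Qx$ at $0$. Then $v=QB-\mathcal Ag$ is a real homogeneous polynomial of degree $k$, and*

$$
Qx=g+\mathcal A^{-1}v,\qquad Q^2y=\big(g^T\mathcal Ag+2g^Tv\big)+v^T\mathcal A^{-1}v. \tag{2.2}
$$

*The term in parentheses is a polynomial of degree less than $2k$.*

*Proof.* The polynomial $v$ has degree at most $k$. It equals $\mathcal A(Qx-g)$, which vanishes to order $k$ at $0$, so it is homogeneous. For the second identity, expand $Q^2y=(\mathcal Ag+v)^T\mathcal A^{-1}(\mathcal Ag+v)$. $\square$

### 2.2 Estimates for Polynomials and Holomorphic Functions

The next two lemmas are standard. Their proofs are in Appendix A.

**Lemma 2.2.** *Let $\Omega$ be a cube, $S\subset\mathbb C^d$ a bounded set, and $\rho>0$. There is $K=K(d,\Omega,S,\rho)$ such that the following hold for all $n\ge1$.*

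*(a) Every vector-valued polynomial $g$ of degree at most $n$ satisfies $\sup_S\|g\|\le K^n\|g\|_{\mathcal L_2(\Omega)}$.*

*(b) If $Q$ is a scalar polynomial of degree at most $n$, $p\in S$, and $f$ is vector-valued and holomorphic near $D(p,\rho)$, then*
$$
\|f(p)\|\,\max_\Omega|Q|\le K^n\max_{D(p,\rho)}\|Qf\|.
$$

**Lemma 2.3.** *There are $c,\chi\in(0,1)$, depending only on $d$, with the following property. If $p^0\in\mathbb R^d$ and $f$ is holomorphic near $D(p^0,\rho_0)$ with $|f|\le1$ on that polydisc, then*
$$
\max_{D(p^0,c\rho_0)}|f|\le K(d,\rho_0)\,\|f\|_{\mathcal L_2(D(p^0,\rho_0)\cap\mathbb R^d)}^{\chi}.
$$

## 3 Stationary Parametric Problems: Upper Bound

By Cramer's rule, the output of a StROM of order at most $r$ has the form

$$
P/Q,\qquad P,Q\text{ real polynomials},\quad Q\ne0,\quad \deg P<r,\quad\deg Q\le r. \tag{3.1}
$$

In this section, we compare Galerkin projection with all functions (3.1).

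### 3.1 A Local Comparison with Rational Approximation

We allow complex evaluation points, which are needed for LTI systems.

**Proposition 3.1.** *Let $\Omega=[-1,1]^d$, let $S\subset\mathbb C^d$ be compact, and let $L\ge1$. There are a finite set $\mathcal N\subset S$ and a constant $K$, depending only on $d,S,L$, with the following property.*

*Let $\mathcal A$ be a symmetric pencil that is positive definite on $\Omega$ and satisfies*
$$
|z^*\mathcal A(p)z|\ge L^{-1}z^*\mathcal A(0)z\qquad\text{for all }p\in S\text{ and all complex }z. \tag{3.2}
$$
*Let $m\ge r\ge1$, and let the real subspace $\mathcal V$ contain the real and imaginary parts of $\partial^\alpha x(p_*)$ for all $p_*\in\mathcal N$ and $|\alpha|<m$. Then, for every $P/Q$ as in (3.1),*
$$
\max_S|y-y_{\mathcal V}|\le K^r4^{-m}\,\|y-P/Q\|_{\mathcal L_2(\Omega)}. \tag{3.3}
$$

The right-hand side is linear in the error of the competitor, and the factor $K^r$ is removed by taking $m$ proportional to $r$.

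*Proof.* Normalize $\mathcal A(0)=I$ and $\max_\Omega|Q|=1$. Set $\varepsilon=\|y-P/Q\|_{\mathcal L_2(\Omega)}$, which we may assume finite. Take $g$ and $v$ from Lemma 2.1 with $k=r$.

*Step 1: the output error controls $v$.* Fix $w\in\Omega$ and put $W=I-\mathcal A(w)$. For $\tau\in[0,1]$, let $F(\tau)=(Q^2y-QP)(\tau w)$. By (2.2), $F$ is a polynomial of degree less than $2r$ plus
$$
\tau^{2r}\,v(w)^T(I-\tau W)^{-1}v(w).
$$
The derivative of order $2r$ of $\tau^{2r}/(1-\tau\lambda)$ is $(2r)!/(1-\tau\lambda)^{2r+1}$. Diagonalizing $W$ and using (2.1), we find
$$
F^{(2r)}(\tau)=(2r)!\;v(w)^T\mathcal A(\tau w)^{-2r-1}v(w)\ \ge\ (2r)!\,2^{-2r-1}\|v(w)\|^2 .
$$

Let $\tau_j=\frac12+\frac j{4r}$ for $0\le j\le2r$. The finite difference of order $2r$ of $F$ at these points equals $(4r)^{-2r}F^{(2r)}(\tau)$ for some $\tau\in[\frac12,1]$. Since $(2r)!\ge(2r/\mathrm e)^{2r}$, this gives
$$
\|v(w)\|^2\le2(4\mathrm e)^{2r}\sum_{j=0}^{2r}\binom{2r}{j}\,|(y-P/Q)(\tau_jw)|
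$$
for almost every $w\in\Omega$. Integrating in $w$ and using $\tau_j\ge\frac12$, we obtain
$$
\|v\|_{\mathcal L_2(\Omega)}^2\le K^r\varepsilon. \tag{3.4}
$$

*Step 2: the state is close to $\mathcal V$.* Let $\delta=1/(2dL)$. Choose a finite set $\mathcal N\subset S$ such that the polydiscs $D(p_*,\delta/4)$, $p_*\in\mathcal N$, cover $S$.

Fix $p_*\in\mathcal N$. By (2.1) and (3.2), $\|\mathcal A^{-1}\|\le2L$ on $D(p_*,\delta)$. Lemma 2.2(a) and (3.4) then bound $\mathcal A^{-1}v$ by $K^r\sqrt\varepsilon$ on this polydisc. By Cauchy's estimate, the terms of degree at least $m$ in its Taylor series at $p_*$ sum to at most $2^{1-m}K^r\sqrt\varepsilon$ on $D(p_*,\delta/2)$.

Since $\deg g<m$, the functions $Qx$ and $\mathcal A^{-1}v$ have the same Taylor terms of degree at least $m$. By the product rule, the remaining Taylor coefficients of $Qx$ lie in the complexification $\mathcal V_{\mathbb C}$. Hence, if $\Pi$ is the orthogonal projector onto $\mathcal V_{\mathbb C}^\perp$,
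$$
\|Q\,\Pi x\|\le2^{1-m}K^r\sqrt\varepsilon\qquad\text{on }D(p_*,\delta/2).
$$
Lemma 2.2(b) with $\rho=\delta/4$ removes the factor $Q$, even at its zeros:
$$
\max_S\|\Pi x\|\le2^{-m}K^r\sqrt\varepsilon. \tag{3.5}
$$

*Step 3: the Galerkin error.* Let $p\in S$. By (3.2), the projected pencil is invertible at $p$. Set $z=x-x_{\mathcal V}$. Then $V^T\mathcal Az=0$ and $z-\Pi x\in\mathcal V_{\mathbb C}$. Since $V$ is real and $\mathcal A^T=\mathcal A$,
$$
L^{-1}\|z\|^2\le|z^*\mathcal Az|=|(\Pi x)^*\mathcal Az|,\qquad y-y_{\mathcal V}=x^T\mathcal Az=(\Pi x)^T\mathcal Az.
$$
Thus $|y-y_{\mathcal V}|\le L\|\mathcal A\|^2\|\Pi x\|^2$. By (2.1), $\|\mathcal A\|\le K$ on $S$, so (3.5) proves (3.3). $\square$

### 3.2 Hermite Interpolation Matches the Optimal Model

**Theorem 3.2.** *For each $d\ge1$, there is a constant $K_d$ such that, for every SD FOM and every $r\ge1$, there is a subspace $\mathcal V$ with*
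$$
\dim\mathcal V\le K_d(\ell r)^d,\qquad \|y-y_{\mathcal V}\|_{\mathcal L_2(\mathcal P)}\le2^{-r}\,\mathcal E_r(y).
$$
*The subspace is spanned by the derivatives of $x$ of order less than $m$ at finitely many points of $\mathcal P$. The points depend only on $\mathcal P$, and $m/r$ depends only on $d$.*

*Proof.* Split $[a,b]$ into $\ell$ intervals whose endpoints have ratio at most $2$. This splits $\mathcal P$ into $\ell^d$ boxes. On such a box $\mathcal P'$, with center $p^0$, condition (1.2) gives $\mathcal A(p)\succeq\frac23\mathcal A(p^0)$.

Map $\mathcal P'$ affinely onto $\Omega$ and apply Proposition 3.1 with $S=\Omega$ and $L=\frac32$. The set $\mathcal N$ and the constant $K$ depend only on $d$. Choose $m$ to be a fixed multiple of $r$ such that $2^{d/2}K^r4^{-m}\le2^{-r}$ for all $r\ge1$.

Let $\mathcal V$ be the span of the required derivatives for all the boxes. Its dimension is at most $\ell^d|\mathcal N|m^d$. For every StROM of order at most $r$ and every box, (3.3) gives
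$$
\|y-y_{\mathcal V}\|_{\mathcal L_2(\mathcal P')}\le2^{-r}\|y-\hat y\|_{\mathcal L_2(\mathcal P')}.
$$
Square and sum over the boxes. Since $\mathcal V$ does not depend on $\hat y$, we can take the infimum over $\hat y$. $\square$

For $p\in\mathcal P$, the difference $y-y_{\mathcal V}$ is the squared distance from $x$ to $\mathcal V$ in the energy norm $\|z\|_{\mathcal A(p)}=(z^T\mathcal A(p)z)^{1/2}$. In particular, $y_{\mathcal V}$ matches all derivatives of $y$ of order less than $2m$ at the chosen points. The Cauchy–Schwarz inequality also gives the following inverse theorem.

**Corollary 3.3.** *For every SD FOM, the subspace in Theorem 3.2 satisfies*
$$
\int_{\mathcal P}\min_{z\in\mathcal V}\|x(p)-z\|^2_{\mathcal A(p)}\,dp\le2^{-r}|\mathcal P|^{1/2}\,\mathcal E_r(y).
$$

Thus a lower bound for linear approximation of the state is also a lower bound for StROMs fitted to the output alone.

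**Remark 3.4.** The proof uses only (3.1). Theorem 3.2 therefore remains true if $\mathcal E_r(y)$ is replaced by the best error among all rational functions of degree less than $r$. This covers competitors with polynomial parameter dependence in all their matrices, after adjusting $r$ to the resulting degree.

## 4 Stationary Parametric Problems: Lower Bound

We now show that optimizing over all SD StROMs does not improve the exponent in Theorem 3.2.

**Theorem 4.1.** *Let $d\ge2$ and $0<\theta\le1$. There is an integer $M=M(d,\theta)$ such that, for every $n\ge2$ and $L\ge1$, some SD FOM with $|y|\le2$ on $\mathcal P$ satisfies*
$$
\mathcal E^+_{n^d-1}(y)>L\,\mathcal E_{Mn}(y)^\theta .
$$

Taking $\theta=L=1$ and $n=\lfloor r/M\rfloor$ gives the lower bound in (1.3) for $r\ge2M$. Smaller $r$ are covered by decreasing $c_d$.

The construction uses $n^{d-1}$ lines parallel to the $p_d$-axis. On each line, the FOM shows essentially only $n$ poles, and different lines show different poles. An accurate SD model needs an approximate null vector for each of these $n^d$ poles, and semidefiniteness forces those vectors to be independent. However, the poles form only $n$ tight clusters. An unconstrained model can replace each cluster by a pole of bounded multiplicity.

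### 4.1 The Full-order Model

Fix a cube $\Omega\subset(0,\infty)^d$ with center $p^0$ and half-width $\delta_0$. Set $\rho_0=\delta_0/(2d)$ and $\rho=c\rho_0$, with $c$ from Lemma 2.3. The model depends on $n\ge2$ and on $h>0$, where
$$
h\le\frac1{3n},\qquad h^2\le\frac\rho4,\qquad \eta=h^{2d-2}.
$$
In the rest of this section, $K$ depends only on $d$ and $\Omega$, and **$O(\epsilon)$ denotes a quantity of norm at most $K^n\epsilon$.**

Let $\lambda_j=1+j/n$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, and define
$$
\mathbf 1=n^{-1/2}(1,\dots,1)^T,\qquad \psi(z)=(zI+\Lambda)^{-1}\mathbf 1,\qquad \varphi(z)=\mathbf 1^T\psi(z).
$$
For $k<d$ and $1\le j\le n$, let $\zeta_{kj}=p_k^0+\rho j/(4n)$. The matrix $\Psi_k=[\psi(\zeta_{k1})\ \cdots\ \psi(\zeta_{kn})]$ is a scaled Cauchy matrix with two equispaced node sets. The explicit formula for its inverse, together with
$$
\prod_{i\ne j}\frac{|i-j|}{n}=\frac{(j-1)!\,(n-j)!}{n^{n-1}}\ge(2\mathrm e)^{-n}, \tag{4.1}
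$$
gives $\|\Psi_k^{-1}\|\le K^n$. Set $\gamma_k=\|\Psi_k^{-1}\|^{-1}$ and $G_k=\gamma_k\Psi_k^{-1}$. Then
$$
\|G_k\|=1,\qquad G_k\psi(\zeta_{kj})=\gamma_ke_j,\qquad K^{-n}\le\gamma_k\le1, \tag{4.2}
$$
where $e_j$ is the $j$th unit vector.

The state space is $W_1\oplus\dots\oplus W_d$ with $W_k=(\mathbb R^n)^{\otimes k}$. For $k\ge1$, let $A_k$ be the orthogonal projector onto $W_k$. Let $B=\mathbf 1\in W_1$ and $C=B^T$. The matrix $A_0$ is symmetric and block tridiagonal, with
$$
\begin{aligned}
(A_0)_{kk}&=I\otimes\Lambda&&(k<d),&\qquad (A_0)_{dd}&=I\otimes\Lambda+h\Delta,\\
(A_0)_{k+1,k}&=-h\,I\otimes\mathbf 1&&(k<d-1),&\qquad (A_0)_{d,d-1}&=-\eta T.
\end{aligned}
$$
Here
$$
T=G_1\otimes\dots\otimes G_{d-1}\otimes\mathbf 1,\qquad \Delta=\sum_{k=1}^{d-1}n^{-k}\Delta_k,
$$
and $\Delta_k$ acts as $\operatorname{diag}(0,1,\dots,n-1)$ on the $k$th factor of $W_d$ and as the identity on the other factors.

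Write $\mathcal A(p)=\mathcal D(p)-N$, where $\mathcal D(p)=\bigoplus_k I\otimes(p_kI+\Lambda)$. Then $\|N\|\le3h\le\frac12$. Therefore $\frac12I\preceq A_0\preceq3I$, and the model is SD. Moreover,
$$
\|\mathcal D(p)^{-1}\|\le1,\qquad\|\mathcal A(p)^{-1}\|\le2\qquad\text{if }\operatorname{Re}p_k\ge0\text{ for all }k. \tag{4.3}
$$
In particular, $|y|\le2$ on this set.

### 4.2 A Small Unconstrained Model

**Lemma 4.2.** *For every $J\ge1$, there is a StROM of order at most $J(3d)^Jn$ whose output $y_J$ satisfies*
$$
|y(p)-y_J(p)|\le2(3h)^J\qquad\text{if }\operatorname{Re}p_k\ge0\text{ for all }k.
$$
*Its pencil is triangular, with diagonal entries of the form $p_k+\lambda_i$ and constant off-diagonal entries.*

*Proof.* Let $y_J=\sum_{j<J}B^T(\mathcal D^{-1}N)^j\mathcal D^{-1}B$. The error bound follows from (4.3).

Regard each $W_k$ as a tensor product of $d$ factors, the last $d-k$ of them equal to $\mathbb R$. Then $N$ is a sum of $3(d-1)$ matrices, each having a single nonzero block that is a Kronecker product. The blocks of $\mathcal D^{-1}$ and $B$ are also Kronecker products.

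The $j$th term of $y_J$ thus expands into at most $(3d)^j$ products of such blocks. By the mixed-product rule, each of these is a product of $d$ scalars. The $k$th scalar is a product of constant matrices and copies of $\mathcal R_k=(p_kI+\Lambda)^{-1}$, and there are $j+1$ resolvents in total. Writing the scalars one after another gives
$$
c_0^T\,\mathcal R_{k_0}C_1\mathcal R_{k_1}\cdots C_j\mathcal R_{k_j}\,c_1
$$
with real vectors $c_0,c_1$ and real $n\times n$ matrices $C_i$.

This is the output of a block bidiagonal pencil of order $(j+1)n$, with diagonal blocks $p_{k_i}I+\Lambda$ and superdiagonal blocks $-C_i$. The direct sum of all these pencils realizes $y_J$. Its order is at most $\sum_{j<J}(3d)^j(j+1)n\le J(3d)^Jn$. $\square$

A diagonal similarity makes the off-diagonal entries as small as we like. The model can therefore be chosen coercive for all positive parameters, so stability is not the source of the gap in Theorem 4.1.

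### 4.3 Every Accurate Symmetric Definite Model Is Large

Write $p=(u,t)$ with $t=p_d$. Let $t_0=p_d^0$ and $\mathbb D=\{t\in\mathbb C:|t-t_0|\le\rho/2\}$.

For $\alpha\in\{1,\dots,n\}^{d-1}$, abbreviate $\zeta_k=\zeta_{k\alpha_k}$ and define $u^\alpha\in\mathbb R^{d-1}$ by
$$
u^\alpha_k=\zeta_k+h^2\varphi(\zeta_{k+1})\quad(k<d-1),\qquad u^\alpha_{d-1}=\zeta_{d-1}.
$$
Then $(u^\alpha,t)\in D(p^0,\rho/2)$ for $t\in\mathbb D$. Set
$$
\nu_{\alpha j}=\lambda_j+h\sum_{k=1}^{d-1}(\alpha_k-1)n^{-k},\qquad Q_\alpha(t)=\prod_{j=1}^n(t+\nu_{\alpha j}).
$$
The $n^d$ numbers $\nu_{\alpha j}$ are the diagonal entries of $(A_0)_{dd}$. They lie in $[1,3]$, and
$$
|\nu_{\alpha j}-\nu_{\alpha'j'}|\ge hn^{1-d}\qquad\text{for }(\alpha,j)\ne(\alpha',j'). \tag{4.4}
$$

**Lemma 4.3.** *For each $\alpha$, there is a real vector polynomial $g_\alpha$ of degree at most $n$ such that*
$$
Q_\alpha(t)\,x(u^\alpha,t)=g_\alpha(t)+O(\eta^3)\qquad(t\in\mathbb D). \tag{4.5}
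$$
*At each point $t=-\nu_{\alpha j}$, it satisfies*
$$
g_\alpha^TA_kg_\alpha=O(\eta^4)\quad(1\le k<d),\qquad g_\alpha^TA_dg_\alpha\ge K^{-n}h^{2d-4}\eta^2. \tag{4.6}
$$

*Proof.* Let $\mathcal M$ be the principal block of $\mathcal A(u^\alpha,t)$ on $W_1\oplus\dots\oplus W_{d-1}$. It does not depend on $t$, and $\|\mathcal M^{-1}\|\le2$. The solution of $\mathcal Mx^0=B$ has blocks
$$
x_k^0=h^{k-1}\psi(\zeta_1)\otimes\dots\otimes\psi(\zeta_k).
$$
Indeed, block row $k$ reduces to
$$
(u_k^\alpha I+\Lambda)\psi(\zeta_k)-h^2\varphi(\zeta_{k+1})\psi(\zeta_k)=\mathbf 1,
$$
with the second term absent for $k=d-1$. This holds by the definition of $u^\alpha$.

Let $\gamma=\gamma_1\cdots\gamma_{d-1}$ and $e_\alpha=e_{\alpha_1}\otimes\dots\otimes e_{\alpha_{d-1}}$. By (4.2), $Tx^0_{d-1}=h^{d-2}\gamma\,e_\alpha\otimes\mathbf 1$. Define
$$
x^1(t)=\eta\,\big(tI+(A_0)_{dd}\big)^{-1}Tx_{d-1}^0=\frac{\eta h^{d-2}\gamma}{\sqrt n}\sum_{j=1}^n\frac{e_\alpha\otimes e_j}{t+\nu_{\alpha j}},
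$$
$$
x^2(t)=\eta\,\mathcal M^{-1}\big(0,\dots,0,T^Tx^1(t)\big).
$$
On $\mathbb D$, we have $x^1=O(\eta)$ and $x^2=O(\eta^2)$, and
$$
\mathcal A(u^\alpha,t)\begin{bmatrix}x^0+x^2\\x^1\end{bmatrix}-B=\begin{bmatrix}0\\-\eta Tx^2_{d-1}\end{bmatrix}=O(\eta^3).
$$
By (4.3), the polynomial $g_\alpha=Q_\alpha\cdot(x^0+x^2,\,x^1)$ satisfies (4.5).

At $t=-\nu_{\alpha j}$, the term $Q_\alpha x^0$ vanishes, and the $W_d$-component of $g_\alpha$ is
$$
n^{-1/2}\eta h^{d-2}\gamma\,Q_\alpha'(-\nu_{\alpha j})\,e_\alpha\otimes e_j.
$$
The other components come from $Q_\alpha x^2$ and are $O(\eta^2)$. Now (4.1) and (4.2) give (4.6). $\square$

We state the key estimate under weaker assumptions than (1.2), for use in Section 5.

**Proposition 4.4.** *There are $\beta=\beta(d)$ and $K_0=K_0(d,\Omega)$ such that the following holds for $h\le K_0^{-n}$. Let $\hat{\mathcal A}$ be a symmetric pencil of order $R$ that is positive definite on $\Omega$ and has $\hat A_1,\dots,\hat A_{d-1}\succeq0$. If $\hat y=\hat B^T\hat{\mathcal A}^{-1}\hat B$ satisfies $\|y-\hat y\|_{\mathcal L_2(\Omega)}\le h^\beta$, then $R\ge n^d$.*

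*Proof.* Let $\beta=12(d-1)/\chi$, so that $h^{\beta\chi}=\eta^6$. None of the constants below depends on the ROM or on its order.

*Step 1: pointwise estimates.* Normalize $\hat{\mathcal A}(p^0)=I$. By (2.1), $\hat y\ge\|\hat B\|^2/2$ on $\Omega$. Since $|y|\le2$ and the error is at most $1$, we get $\|\hat B\|\le K$. Also by (2.1), $\|\hat{\mathcal A}^{-1}\|\le2$ on $D(p^0,\rho_0)$. Thus $y-\hat y$ is holomorphic and bounded by $K$ there.

Lemma 2.3 gives $y-\hat y=O(\eta^6)$ on $D(p^0,\rho)$. By Cauchy's estimate,
$$
y-\hat y=O(\eta^6),\qquad\partial_ky-\partial_k\hat y=O(\eta^6)\qquad\text{on }D(p^0,\rho/2). \tag{4.7}
$$

*Step 2: the reduced state on a line.* Fix $\alpha$ and restrict both models to $u=u^\alpha$. Apply Lemma 2.1 to each of them in the single variable $t-t_0$, with $Q=Q_\alpha$ and $k=n+1$. The homogeneous remainders have the form $(t-t_0)^{n+1}v_0$ and $(t-t_0)^{n+1}\hat v_0$.

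By (2.2), the Taylor coefficient of order $n+1$ of $Q_\alpha x$ is $\mathcal A(u^\alpha,t_0)^{-1}v_0$. By (4.5) and Cauchy's estimate, it is $O(\eta^3)$. Hence the Taylor coefficient of order $2n+2$ of $Q_\alpha^2y$ is
$$
v_0^T\mathcal A(u^\alpha,t_0)^{-1}v_0=O(\eta^6).
$$
By (4.7), the same coefficient of $Q_\alpha^2\hat y$ is also $O(\eta^6)$. It equals $\hat v_0^T\hat{\mathcal A}(u^\alpha,t_0)^{-1}\hat v_0\ge\|\hat v_0\|^2/2$. Therefore $\hat v_0=O(\eta^3)$.

Lemma 2.1 thus provides a real polynomial $\hat g_\alpha$ of degree at most $n$ with
$$
\hat{\mathcal A}(u^\alpha,t)\hat g_\alpha(t)=Q_\alpha(t)\hat B-(t-t_0)^{n+1}\hat v_0\qquad(t\in\mathbb C), \tag{4.8}
$$
$$
Q_\alpha(t)\,\hat x(u^\alpha,t)=\hat g_\alpha(t)+O(\eta^3)\qquad(t\in\mathbb D). \tag{4.9}
$$

*Step 3: approximate null vectors.* Define $z_{\alpha j}=\hat g_\alpha(-\nu_{\alpha j})\in\mathbb R^R$. Since $\hat g_\alpha=O(1)$ on $\mathbb D$, Lemma 2.2(a) and (4.8) give
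$$
z_{\alpha j}=O(1),\qquad \hat{\mathcal A}(u^\alpha,-\nu_{\alpha j})\,z_{\alpha j}=O(\eta^3). \tag{4.10}
$$
For $1\le k\le d$, we have $\partial_ky=-x^TA_kx$ and $\partial_k\hat y=-\hat x^T\hat A_k\hat x$. Multiplying by $Q_\alpha^2$ and using (4.5), (4.7), and (4.9), we obtain
$$
\hat g_\alpha^T\hat A_k\hat g_\alpha-g_\alpha^TA_kg_\alpha=O(\eta^3)\qquad\text{on }\mathbb D.
$$
The left-hand side is a polynomial of degree at most $2n$. By Lemma 2.2(a), the estimate also holds on $[-3,-1]$. With (4.6), this yields
$$
z_{\alpha j}^T\hat A_kz_{\alpha j}=O(\eta^3)\quad(1\le k<d),\qquad z_{\alpha j}^T\hat A_dz_{\alpha j}\ge K^{-n}h^{2d-4}\eta^2-K^n\eta^3. \tag{4.11}
$$

*Step 4: independence.* Let $z=z_{\alpha j}$ and $z'=z_{\alpha'j'}$ with $(\alpha,j)\ne(\alpha',j')$. By (4.10) and symmetry,
$$
z'^T\big[\hat{\mathcal A}(u^\alpha,-\nu_{\alpha j})-\hat{\mathcal A}(u^{\alpha'},-\nu_{\alpha'j'})\big]z=O(\eta^3).
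$$
That is,
$$
\sum_{k=1}^{d-1}(u_k^\alpha-u_k^{\alpha'})\,z'^T\hat A_kz+(\nu_{\alpha'j'}-\nu_{\alpha j})\,z'^T\hat A_dz=O(\eta^3).
$$
For $1\le k<d$, the matrix $\hat A_k$ is positive semidefinite. The Cauchy–Schwarz inequality and (4.11) therefore give $z'^T\hat A_kz=O(\eta^3)$. Using (4.4), we conclude that
$$
z'^T\hat A_dz=O(\eta^3/h)=O(h^{2d-3}\eta^2).
$$

Let $Z\in\mathbb R^{R\times n^d}$ have the columns $z_{\alpha j}$. After division by $h^{2d-4}\eta^2$, the matrix $Z^T\hat A_dZ$ has diagonal entries at least $K^{-n}-K^nh^2$ and off-diagonal entries of modulus at most $K^nh$. For $K_0$ large enough, it is strictly diagonally dominant. Its rank is then $n^d$, so $R\ge n^d$. $\square$

*Proof of Theorem 4.1.* Take $\Omega=\mathcal P$, an integer $J>\beta/\theta$, and $M=J(3d)^J$. Every SD StROM satisfies the structural assumptions of Proposition 4.4. For $h\le K_0^{-n}$, that proposition and Lemma 4.2 give
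$$
\mathcal E^+_{n^d-1}(y)\ge h^\beta,\qquad \mathcal E_{Mn}(y)\le2|\mathcal P|^{1/2}(3h)^J.
$$
Since $J\theta>\beta$, the claim holds for all sufficiently small $h$. $\square$

## 5 Parametric Linear Time-invariant Systems

We now treat the frequency as one more variable. Let $q\ge1$ and $\Xi=[a,b]^q$, and consider real single-input/single-output systems with transfer functions
$$
H(s,\xi)=C\big(sE+\mathcal K(\xi)\big)^{-1}B,\qquad\mathcal K(\xi)=A_0+\sum_{k=1}^q\xi_kA_k. \tag{5.1}
$$
The error is measured in the norm introduced in [BBBG11],
$$
\|H\|_{\mathcal H_2\otimes\mathcal L_2}^2=\frac1{2\pi}\int_\Xi\int_{\mathbb R}|H(\mathrm i\omega,\xi)|^2\,d\omega\,d\xi.
$$

A StROM is now a system (5.1) that has invertible $E$ and is asymptotically stable for every $\xi\in\Xi$. A system is SD if $E=E^T\succ0$ and (1.2) holds for $A_0,\dots,A_q$, $B$, and $C$. Define $\mathcal E_r(H)$ and $\mathcal E_r^+(H)$ as before, using this norm.

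For an SD system, let $\lambda_-$ and $\lambda_+$ be the best constants in
$$
\lambda_-E\preceq\mathcal K(\xi)\preceq\lambda_+E\qquad(\xi\in\Xi). \tag{5.2}
$$
Its *condition number* is $\kappa=\lambda_+/\lambda_-$.

**Theorem 5.1.** *Let $q\ge1$.*

*(a) There is a constant $K_q$ such that every SD system has, for every $r\ge1$, a Galerkin ROM with*
$$
\dim\mathcal V\le K_q\,\ell^q(1+\log\kappa)\,r^{q+1},\qquad\|H-H_{\mathcal V}\|_{\mathcal H_2\otimes\mathcal L_2}\le2^{-r}\mathcal E_r(H).
$$

*(b) For $0<\theta\le1$, there is an integer $M=M(q,\theta)$ such that, for every $n\ge2$ and $L\ge1$, some SD system with $\kappa\le16(3+b)$ and $\|H\|^2_{\mathcal H_2\otimes\mathcal L_2}\le2|\Xi|$ satisfies*
$$
\mathcal E^+_{n^{q+1}-1}(H)>L\,\mathcal E_{Mn}(H)^\theta.
$$

*Proof.* Hilbert's inequality [HLP52, Chapter IX] states that
$$
\int_0^\infty\!\!\int_0^\infty\frac{f(t)f(t')}{t+t'}\,dt\,dt'\le\pi\int_0^\infty f(t)^2\,dt
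$$
for real $f\in\mathcal L_2(0,\infty)$. Applied to the impulse response of $H-\hat H$, it gives
$$
\int_\Xi\int_0^\infty|(H-\hat H)(s,\xi)|^2\,ds\,d\xi\le\pi\,\|H-\hat H\|^2_{\mathcal H_2\otimes\mathcal L_2}. \tag{5.3}
$$

*(a)* Split $\Xi$ into $\ell^q$ boxes $\Xi'$ as in Theorem 3.2. Let $\sigma_j=2^{j-1}\lambda_-$, and let $j_*$ be the first index with $\sigma_{j_*}\ge2\lambda_+$. Then $j_*\le3+\log_2\kappa$.

For $0\le j\le j_*$, consider the real box $[\sigma_j,2\sigma_j]\times\Xi'$ and the complex set $S_j\times\Xi'$. Here $S_j$ consists of the points $\mathrm i\omega$ with $\sigma_j\le|\omega|\le2\sigma_j$, together with the circle $|s|=\sigma_j$ when $j\in\{0,j_*\}$. On $S_j\times\Xi'$,
$$
|z^*(sE+\mathcal K(\xi))z|\ge\tfrac13\,z^*\big(\sigma_jE+\mathcal K(\xi)\big)z.
$$
On the imaginary axis, this holds because the two terms on the left are imaginary and real, respectively. On the circles, (5.2) shows that one term has at least twice the modulus of the other.

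Map the real box affinely onto $[-1,1]^{q+1}$. Then (3.2) holds with $L=5$, and the image of $S_j\times\Xi'$ is one of two fixed compact sets. Proposition 3.1 therefore applies with constants depending only on $q$.

Take $m$ to be a sufficiently large fixed multiple of $r$, and let $\mathcal V$ be the span of the required vectors for all $j$ and $\Xi'$. It has the stated dimension. For every StROM $\hat H$ of order at most $r$,
$$
\mu_j^2:=\max_{S_j\times\Xi'}|H-H_{\mathcal V}|^2\le\frac{4^{-r}}{2\sigma_j|\Xi'|}\int_{\Xi'}\int_{\sigma_j}^{2\sigma_j}|H-\hat H|^2\,ds\,d\xi. \tag{5.4}
$$

The Galerkin ROM inherits (5.2). Hence $H-H_{\mathcal V}$ has poles only in $[-\lambda_+,-\lambda_-]$, and it vanishes at $s=\infty$. By the maximum principle, its modulus is at most $\mu_0$ for $|s|\le\sigma_0$ and at most $\mu_{j_*}\sigma_{j_*}/|s|$ for $|s|\ge\sigma_{j_*}$. Thus, for $\xi\in\Xi'$,
$$
\int_{\mathbb R}|(H-H_{\mathcal V})(\mathrm i\omega,\xi)|^2\,d\omega\le4\sum_{j=0}^{j_*}\sigma_j\mu_j^2.
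$$
Insert (5.4), integrate over $\Xi'$, sum over the boxes, and apply (5.3). This gives
$$
\|H-H_{\mathcal V}\|^2_{\mathcal H_2\otimes\mathcal L_2}\le4^{-r}\|H-\hat H\|^2_{\mathcal H_2\otimes\mathcal L_2}.
$$
Taking the infimum over $\hat H$ proves (a).

*(b)* Let $d=q+1$ and substitute
$$
p=\frac{(\xi_1,\dots,\xi_q,s)}{s+1}.
$$
This maps $(1,2)\times(a,b)^q$ diffeomorphically onto an open subset of $(0,\infty)^d$. Choose a cube $\Omega$ in that subset, and take the corresponding FOM from Section 4.1. Set $E=A_0+A_d$ and $\mathcal K(\xi)=A_0+\sum_{k\le q}\xi_kA_k$. Then
$$
sE+\mathcal K(\xi)=(s+1)\mathcal A(p),\qquad H(s,\xi)=\frac{y(p)}{s+1}.
$$
We have $\frac12I\preceq E\preceq4I$ and $\frac12I\preceq\mathcal K(\xi)\preceq(3+b)I$, so this system is SD with $\kappa\le16(3+b)$. For imaginary $s$, all $p_k$ have nonnegative real part. Thus $|H|\le2/|s+1|$ by (4.3), which gives the norm bound.

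Let $H_J=y_J(p)/(s+1)$, with $y_J$ from Lemma 4.2. Multiplying the pencil of $y_J$ by $s+1$ gives a triangular pencil of the form (5.1). Its diagonal entries are $(s+1)\lambda_i+\xi_k$ or $(s+1)\lambda_i+s$, so it has invertible $\hat E$ and is asymptotically stable. Therefore, with $M=J(3d)^J$,
$$
\mathcal E_{Mn}(H)\le(2|\Xi|)^{1/2}(3h)^J.
$$

Conversely, the transfer function of any SD StROM equals $\hat y(p)/(s+1)$, where $\hat y$ is the output of the symmetric pencil
$$
p_d\hat E+(1-p_d)\hat A_0+\sum_{k=1}^{d-1}p_k\hat A_k.
$$
This pencil is positive definite on $\Omega$, and its coefficients of $p_1,\dots,p_{d-1}$ are positive semidefinite. By (5.3) and the change of variables,
$$
\|y-\hat y\|_{\mathcal L_2(\Omega)}\le K\|H-\hat H\|_{\mathcal H_2\otimes\mathcal L_2}.
$$
Proposition 4.4 now gives $\mathcal E^+_{n^d-1}(H)\ge h^\beta/K$ for small $h$. Choose $J>\beta/\theta$ and then $h$ sufficiently small. $\square$

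## 6 Conclusion

We determined the exponent in the price of preserving symmetry and definiteness in $\mathcal L_2$-optimal modeling. For SD stationary problems on a fixed box with $d\ge2$ parameters, order $O(r^d)$ always suffices to match the best StROM of order $r$, and this order is sometimes necessary. It is attained by Galerkin Hermite interpolation at fixed points inside the parameter domain. For SD LTI systems with $q\ge1$ parameters, the exponent is $q+1$, with a logarithm of the condition number in the upper bound.

Several questions remain. We have not optimized the dependence of the constants on $d$, and we do not know whether the factors involving $\ell$ and $\log\kappa$ are necessary. The lower bound uses semidefiniteness of the reduced coefficients, so it does not cover symmetric ROMs that are positive definite only on $\mathcal P$. Finally, the upper bound uses the Lebesgue measure and does not cover the discrete least-squares setting of [MG23b].

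## Appendix A. Proofs of Lemmas 2.2 and 2.3

*Proof of Lemma 2.2.* For (a), expand $g$ in the orthonormal tensor Legendre basis of $\Omega$. There are at most $(n+1)^d\le2^{dn}$ terms, and each coefficient has norm at most $\|g\|_{\mathcal L_2(\Omega)}$. By the three-term recurrence, each basis polynomial that occurs is bounded by $K^n$ on $S$.

For (b), taking an inner product with a unit vector reduces the claim to scalar $f$. Write $Q(p+\rho w)=\sum_\alpha c_\alpha w^\alpha$, and let $\mathfrak M$ be the geometric mean of its modulus over the torus $|w_1|=\dots=|w_d|=1$. Since $\log|f|$ is subharmonic in each variable, $|f(p)|$ is at most the geometric mean of $|f(p+\rho w)|$. Hence
$$
|f(p)|\,\mathfrak M\le\max_{D(p,\rho)}|Qf|.
$$
Mahler's inequality [Mah62] states that $\sum_\alpha|c_\alpha|\le2^{dn}\mathfrak M$ for a polynomial of degree at most $n$ in each variable. Since $\Omega$ and $S$ are bounded, $\max_\Omega|Q|\le K^n\sum_\alpha|c_\alpha|$. Together, these estimates prove (b). $\square$

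*Proof of Lemma 2.3.* Let $K_1\ge2$ be a constant in Lemma 2.2(a) for $[-1,1]^d$ and the unit polydisc. Set
$$
c=\frac1{2K_1},\qquad\rho=c\rho_0,\qquad\chi=\frac{\log2}{\log(2K_1)},
$$
and let $\varepsilon$ be the $\mathcal L_2$ norm in the statement.

Let $f_n$ consist of the Taylor terms of $f$ at $p^0$ of degree less than $n$. Cauchy's estimate gives $|f-f_n|\le2c^n$ on $D(p^0,\rho)$. Applying Lemma 2.2(a) after scaling,
$$
\max_{D(p^0,\rho)}|f|\le2c^n+K_1^n\big(\rho^{-d/2}\varepsilon+2^{d/2+1}c^n\big)\le K\big(K_1^n\varepsilon+2^{-n}\big).
$$
If $0<\varepsilon<1$, choose $n\ge1$ with $c^n\le\varepsilon<c^{n-1}$. The right-hand side is then at most $K2^{-n}\le K\varepsilon^\chi$. If $\varepsilon=0$, let $n\to\infty$. If $\varepsilon\ge1$, the claim is immediate. $\square$
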